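# Symmetric Submodular Maximization via a Monotone Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman showed that a non-negative symmetric submodular function $f$ can be fractionally maximized over a down-monotone solvable polytope to within $\frac12(1-e^{-2T})-o(1)$, where the parameter $T$ controls feasibility. For $T=1$ this ratio is about $0.432$. We give a short proof of his theorem, including both of its feasibility guarantees, by reducing it to the monotone case. The expected value of $f$ on a uniformly random subset of $S$ is a *monotone* submodular function of $S$, and it is at least $f(S)/2$. It therefore suffices to run the usual algorithm for monotone objectives for time $2T$ and halve its output. The proof is self-contained and works directly in discrete time. Feldman's result for the constraint $|S|=k$ follows in a few more lines.

**Keywords:** Symmetric submodular functions, monotone submodular functions, continuous greedy

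## 1 Introduction

Let $\mathcal N$ be a ground set of $n$ elements. A function $f\colon 2^{\mathcal N}\to\mathbb R^+$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. Maximizing such functions is easiest when they are *monotone*, meaning that adding elements never decreases the value. Cut functions are not monotone, but they are *symmetric*: every set has the same value as its complement. A symmetric function is monotone only if it is constant, and so symmetric objectives have been given algorithms and analyses of their own. We show that the basic theorem about them follows from the monotone theory.

The theorem concerns the *multilinear extension* $F(x)=\mathbb E[f(\mathcal R(x))]$, where $\mathcal R(x)$ contains each element $u$ independently with probability $x_u$. The constraint is a non-empty polytope $\mathcal P\subseteq[0,1]^{\mathcal N}$ that is *down-monotone* ($0\le x\le y\in\mathcal P$ implies $x\in\mathcal P$) and *solvable* (linear functions can be maximized over it efficiently). Such a polytope has a representation

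$$\mathcal P=\{x\in[0,1]^{\mathcal N}: a_j\cdot x\le b_j\text{ for }1\le j\le m\} \tag{1}$$

with non-negative, non-zero vectors $a_j$. Its *density* $d(\mathcal P)$ is the largest value of $\min_j b_j/\sum_u a_{j,u}$ over these representations. We write $\mathtt{opt}=\max\{F(x):x\in\mathcal P\}$.

**Theorem 1.1 (Feldman [7]).** *Let $f$ be non-negative, symmetric and submodular, let $\mathcal P$ be a down-monotone solvable polytope, and let $T\ge0$ be a constant. One can efficiently find $x\in[0,1]^{\mathcal N}$ with $F(x)\ge\frac12[1-e^{-2T}-o(1)]\cdot\mathtt{opt}$ such that:*

*(a) $x\in T\cdot\mathcal P$;*

*(b) $x\in\mathcal P$ whenever $T\le T_{\mathcal P}=-\ln(1-d(\mathcal P)+n^{-4})/d(\mathcal P)$.*

Part (b) presupposes that $T_{\mathcal P}$ is defined, and in particular that $d(\mathcal P)>0$. The benchmark in [7] is the best *integral* point of $\mathcal P$, so the statement above is slightly stronger than the original.

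Our argument also gives the second theorem of [7], whose original proof synchronizes two continuous greedy processes.

**Theorem 1.2 (Feldman [7]).** *Let $f$ be non-negative, symmetric and submodular, and let $1\le k\le n/2$. The problems $\max\{f(S):|S|=k\}$ and $\max\{f(S):|S|=n-k\}$ can be efficiently approximated to within $\frac12[1-(1-k/n)^{2n/k}]-o(1)$.*

### 1.1 Our Techniques

Let $H$ be a uniformly random subset of $\mathcal N$, and define the *halved function*

$$g(S)=\mathbb E[f(S\cap H)].$$

For example, if $f$ is the cut function of a graph, then $g(S)$ is half the number of edges that touch $S$, which is a coverage function. The next lemma, proved in Section 2, shows that this gain of monotonicity is a general phenomenon.

**Lemma 1.3.** *If $f$ is non-negative, symmetric and submodular, then $g$ is monotone and submodular, $g(S)\ge f(S)/2$ for every $S$, and the multilinear extension of $g$ is $G(z)=F(z/2)$.*

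The lemma explains the ratio in Theorem 1.1. Passing from $f$ to $g$ costs a factor of $\frac12$. In return, a solution for $g$ is halved before it is output, so the monotone algorithm may run for time $2T$, and it then achieves $1-e^{-2T}$.

What remains is the standard analysis for monotone objectives, which we include in full. Monotonicity also settles the discretization: the event that one step adds several elements has a non-negative contribution, and can be dropped. The proof thus needs no differential equation, no estimate of a second-order error, and no preprocessing of the ground set.

### 1.2 Related Work

Feldman [7] modifies the measured continuous greedy algorithm by resetting, after each step, the coordinates that have a negative derivative. He proves that the current point is then at least as good as every point below it, and combines this invariant with an inequality for symmetric functions. His proof also imports a second-order estimate and a feasibility lemma from earlier work, and discards infeasible elements to control the error in that estimate. We use none of these ingredients. The algorithms of Wan et al. [13] and of Chen and Kuhnle [5] also rely on deletion steps.

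The closest work is that of Feldman and Kuhnle [8, Section 6], who give a second proof of the ratio in Theorem 1.1. They analyze another variant of measured continuous greedy for symmetric objectives in an idealized form, and refer to standard techniques for its implementation. As we recall it, their variant damps coordinate $u$ by $1-2x_u$ instead of $1-x_u$. This is the continuous limit of our algorithm in the variable $x=z/2$, so we claim no novelty for the trajectory or for the idea of staying below $\frac12$. We have not compared the two analyses line by line. Our contribution is the reduction of Lemma 1.3, which makes a dedicated analysis for symmetric objectives unnecessary.

The other ingredients are known. The bound $g\ge f/2$ is a case of the sampling lemma of Feige et al. [6]. The algorithm that we run on $g$ is the measured continuous greedy of Feldman et al. [10], with its step written in exponential form. The connection between density and stopping time is also theirs. The analysis of a single step follows Calinescu et al. [3].

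For general non-negative submodular functions, ratios above $0.432$ were recently obtained by Aggarwal and Lu [2] and by Aggarwal and Du [1], and Chen et al. [4] characterized the optimal ratio. These results concern points of $\mathcal P$ itself, where the general ratio cannot exceed $8/17$ [9]. They do not give the trade-off of Theorem 1.1, whose ratio tends to $\frac12$ as $T$ grows.

## 2 Preliminaries

We abbreviate $S\cup\{u\}$, $S\setminus\{u\}$ and $\mathcal N\setminus S$ to $S+u$, $S-u$ and $\bar S$. The unit vector of $u$ is $\mathbf 1_u$, the coordinate-wise maximum of $x$ and $y$ is $x\vee y$, and $|x|=\sum_u x_u$. Recall that submodularity is equivalent to the marginal value $f(S+u)-f(S)$ being non-increasing in $S\subseteq\mathcal N-u$.

As in [7], the main text assumes an oracle for $F$ and exact arithmetic. Appendix A shows that an oracle for $f$ and rational arithmetic are enough.

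**Lemma 1.3 (restated).** *If $f$ is non-negative, symmetric and submodular, then $g$ is monotone and submodular, $g(S)\ge f(S)/2$ for every $S$, and the multilinear extension of $g$ is $G(z)=F(z/2)$.*

*Proof.* The function $g$ is an average of the submodular functions $S\mapsto f(S\cap H)$, and is therefore submodular. The set $\mathcal R(z)\cap H$ is distributed as $\mathcal R(z/2)$, which gives $G(z)=F(z/2)$. Since $\bar H$ is distributed as $H$,

$$2g(S)=\mathbb E[f(S\cap H)+f(S\cap\bar H)]\ge f(S)+f(\varnothing)\ge f(S).$$

Finally, symmetry gives $\mathbb E[f(H+u)]=\mathbb E[f(\bar H-u)]=\mathbb E[f(H-u)]$. Hence, for every $u\notin S$,

$$g(S+u)-g(S)\ge g(\mathcal N)-g(\mathcal N-u)=\tfrac12\,\mathbb E[f(H+u)-f(H-u)]=0. \qquad\blacksquare$$

## 3 Measured Continuous Greedy on the Halved Function

Theorem 1.1 is established by the following algorithm. It solves $n^2$ linear programs over $\mathcal P$ and, since $G(z)=F(z/2)$, makes $O(n^3)$ evaluations of $F$.

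> **Algorithm 1: Halved Measured Continuous Greedy$(f,\mathcal P,T)$**
>
> 1. Set $\ell\gets n^2$, $\delta\gets 2T/\ell$ and $z(0)\gets0$.
> 2. For $i=0,1,\dots,\ell-1$:
>    - For each $u\in\mathcal N$, set $w_u(i)\gets G(z(i)\vee\mathbf 1_u)-G(z(i))$.
>    - Choose $I(i)\in\mathcal P$ maximizing $I(i)\cdot w(i)$.
>    - For each $u\in\mathcal N$, set $z_u(i+1)\gets 1-(1-z_u(i))\,e^{-\delta I_u(i)}$.
> 3. Return $x=z(\ell)/2$.

We first show that every step closes a fixed fraction of the gap to $\mathtt{opt}/2$.

**Lemma 3.1.** *For every $0\le i<\ell$,*

$$G(z(i+1))-G(z(i))\ \ge\ \delta e^{-n\delta}\,[\mathtt{opt}/2-G(z(i))].$$

*Proof.* Write $z,w,I$ for $z(i),w(i),I(i)$, and let $x^*\in\mathcal P$ attain $\mathtt{opt}$. Draw three independent sets: $R=\mathcal R(z)$, $O=\mathcal R(x^*)$, and a set $D$ that contains each $u$ independently with probability $1-e^{-\delta I_u}$. Then $w_u=\mathbb E[g(R+u)-g(R)]\ge0$.

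Using in turn the choice of $I$, the submodularity of $g$, and the inequalities $g(R\cup O)\ge g(O)\ge f(O)/2$, we get

$$I\cdot w\ge x^*\cdot w=\mathbb E\Big[\sum_{u\in O}\big(g(R+u)-g(R)\big)\Big]\ge\mathbb E[g(R\cup O)-g(R)]\ge\frac{\mathtt{opt}}2-G(z). \tag{2}$$

Next, $R\cup D$ is distributed as $\mathcal R(z(i+1))$, and

$$\Pr[D=\{u\}]=(e^{\delta I_u}-1)\,e^{-\delta|I|}\ge\delta I_u\,e^{-n\delta}.$$

Since $g$ is monotone, we may drop all outcomes in which $D$ is not a singleton. This leaves

$$G(z(i+1))-G(z)=\mathbb E[g(R\cup D)-g(R)]\ge\sum_{u}\Pr[D=\{u\}]\cdot w_u\ge\delta e^{-n\delta}\,I\cdot w. \tag{3}$$

Substituting (2) into (3) proves the lemma. $\blacksquare$

Both feasibility guarantees come from the concavity of a single function of one variable.

**Lemma 3.2.** *The output $x$ lies in $[0,\frac12]^{\mathcal N}$ and in $T\cdot\mathcal P$. Moreover, suppose that $d>0$ satisfies $1-e^{-Td}\le d$, and that some representation (1) has $b_j\ge d|a_j|$ for all $j$. Then $x\in\mathcal P$.*

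*Proof.* Let $v=\frac1\ell\sum_i I(i)$, which belongs to $\mathcal P$ by convexity. The update rule gives $1-z_u(\ell)=e^{-2Tv_u}$, that is,

$$x_u=\varphi(v_u),\qquad\text{where }\varphi(s)=\tfrac12(1-e^{-2Ts}).$$

For $s\ge0$ we have $0\le\varphi(s)\le\min\{\frac12,Ts\}$. The first claim follows because $\mathcal P$ is down-monotone.

For the second claim, note that $\varphi$ is concave and non-decreasing, that $\varphi(0)=0$, and that

$$\varphi(d)=(1-e^{-Td})\cdot\frac{1+e^{-Td}}2\le d.$$

Take a constraint $(a,b)$ of the representation, scaled so that $|a|=1$ and hence $b\ge d$. By Jensen's inequality and these properties of $\varphi$,

$$a\cdot x=\sum_u a_u\varphi(v_u)\le\varphi(a\cdot v)\le\varphi(b)\le\frac bd\,\varphi(d)\le b. \qquad\blacksquare$$

*Proof of Theorem 1.1.* Lemma 3.2 gives (a). It also gives (b), because $T\le T_{\mathcal P}$ implies $1-e^{-Td}\le d$ for $d=d(\mathcal P)$.

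To bound the value, let $\Delta_i=\mathtt{opt}/2-G(z(i))$. Then $\Delta_0\le\mathtt{opt}/2$, and Lemma 3.1 says that $\Delta_{i+1}\le(1-\delta e^{-n\delta})\Delta_i$. The factor here is positive, so

$$\frac{\mathtt{opt}}2-F(x)=\Delta_\ell\le(1-\delta e^{-n\delta})^{\ell}\cdot\frac{\mathtt{opt}}2\le\exp\big(-2Te^{-2T/n}\big)\cdot\frac{\mathtt{opt}}2=\big[e^{-2T}+o(1)\big]\cdot\frac{\mathtt{opt}}2.$$

The $o(1)$ term is uniform over any bounded range of $T$. $\blacksquare$

## 4 Equality Cardinality Constraints

By Lemma 1.3, $F(x)=G(2x)$ is non-decreasing on $[0,\frac12]^{\mathcal N}$, so a solution that is too small can be padded at no cost. To make it integral we use pipage rounding [3, 12], as does [7]. Given a submodular $f$ and a vector $x\in[0,1]^{\mathcal N}$ whose sum is an integer $k$, this procedure efficiently produces a random set $S$ with $|S|=k$ and $\mathbb E[f(S)]\ge F(x)$.

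*Proof of Theorem 1.2.* Taking complements shows that the two problems are equivalent, so consider the first. Let $d=k/n$, and run Algorithm 1 with

$$\mathcal P=\{x\in[0,1]^{\mathcal N}:|x|\le k\}\qquad\text{and}\qquad T=-\frac{\ln(1-d)}{d}\le2\ln2.$$

Since $1-e^{-Td}=d$, Lemma 3.2 shows that the output satisfies $x\in[0,\frac12]^{\mathcal N}$ and $|x|\le k$. By the proof of Theorem 1.1,

$$F(x)\ge\tfrac12\big[1-(1-k/n)^{2n/k}-o(1)\big]\cdot\mathtt{opt},$$

and $\mathtt{opt}\ge\max\{f(S):|S|=k\}$. As $k\le n/2$, we can raise coordinates of $x$ until $|x|=k$ while keeping them at most $\frac12$. This does not decrease $F(x)$, and pipage rounding completes the proof. $\blacksquare$

## A Implementation with a Value Oracle

This appendix supplies the routine implementation details, which [7] omits.

**Sampling.** Suppose that only $f$ can be queried. By multilinearity, the weights at a point $z$ are

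$$w_u=\mathbb E\Big[\frac{1-z_u}2\,\big(f(A+u)-f(A-u)\big)\Big],\qquad\text{where }A=\mathcal R(z/2).$$

Every marginal value of $u$ is at most $f(\{u\})-f(\varnothing)\le f(\{u\})$, and at least $f(\mathcal N)-f(\mathcal N-u)\ge-f(\{u\})$. The variable inside the expectation therefore ranges over an interval of length at most $f(\{u\})$.

Let the algorithm use, in place of $w_u$, the average $\hat w_u$ of $n^5$ fresh samples of this variable. Hoeffding's inequality [11] states that the average of $s$ independent samples from an interval of length $L$ deviates from its mean by more than $\varepsilon L$ with probability at most $2e^{-2s\varepsilon^2}$. Thus, with probability at least $1-2n^3e^{-2n}$, all $n^3$ estimates satisfy $|\hat w_u-w_u|\le f(\{u\})/n^2$. Assume that they do.

For every $q\in\mathcal P$, non-negativity and down-monotonicity give $q_uf(\{u\})\le F(q_u\mathbf 1_u)\le\mathtt{opt}$, and so $|q\cdot(\hat w-w)|\le\mathtt{opt}/n$. A vector $I\in\mathcal P$ that maximizes $I\cdot\hat w$ therefore obeys

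$$I\cdot w\ge x^*\cdot w-2\,\mathtt{opt}/n.$$

For $n\ge4$, Lemma 3.1 and the proof of Theorem 1.1 now hold with $(\frac12-\frac2n)\,\mathtt{opt}$ in place of $\mathtt{opt}/2$, which affects only the $o(1)$ term. Since $F\ge0$, the guarantee also holds in expectation. Lemma 3.2 uses only that $I(i)\in\mathcal P$, so (a) and (b) hold for every outcome of the sampling.

**Precision.** The update can be written as $z_u\gets z_u+(1-z_u)p_u$ with $p_u=1-e^{-\delta I_u}$. We may replace $p_u$ by any rational number in $[(1-\frac1n)p_u,\,p_u]$. In Lemma 3.2 we then have $x_u\le\varphi(v_u)$, which is all that its proof needs. In Lemma 3.1 the lower bound on $\Pr[D=\{u\}]$ is multiplied by $1-\frac1n$, which again affects only the $o(1)$ term.
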